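# On the Limits of Server Momentum in Federated Learning: The Exact Convergence Threshold of Multistage FedGM

Claude

*Autonomous unpublished manuscript*

## Abstract

Server momentum is a standard addition to Federated Averaging (FedAvg). Multistage FedGM (Sun et al. 2024) schedules the server learning rate $\eta$, the momentum factor $\beta$ and the instant discount factor $\nu$ so that $W_1=\eta\beta\nu/(1-\beta)$ stays constant. We ask whether this scheduler converges when the local learning rate is held fixed. For convex $L$-smooth losses with a strongly convex average, and $K\ge2$ local steps of size $1/L$, we find the exact threshold on $W_1$. Below it, the algorithm converges almost surely on every such problem. Above it, there is a five-dimensional problem on which it almost surely fails, although $\eta\to0$. For heavy ball and Nesterov momentum the threshold is $32/3$ when $K=2$, is $9/4+\sqrt5$ when $K=3$, and tends to $1/2$ as $K$ grows. It is infinite exactly when $\nu/(2-\nu)\le\sin\frac{\pi}{K+1}$. For every smaller local learning rate $\eta_l$, we find the critical $\nu$ exactly and show that the heavy ball threshold has order $1+(\eta_lKL)^{-3}$.

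## 1 Introduction

In FedAvg (McMahan et al. 2017), clients take several stochastic gradient steps and the server averages their displacements. Treating this average as a gradient and adding momentum often speeds up training (Hsu, Qi, and Brown 2019). Sun et al. (2024) placed many such schemes in one family, FedGM, and equipped it with a stagewise scheduler. Whenever the server learning rate drops, the momentum factor rises so that $W_1$ is unchanged.

One expects a decaying learning rate to remove any instability eventually. This scheduler, however, never reduces the inertia of the server. We therefore ask: *with a fixed local learning rate, for which $W_1$ and $\nu$ does multistage FedGM converge?* Existing results leave this open for three reasons.

(1) Vanishing local learning rate. With $S$ stages, the full participation theorem of Sun et al. requires $\eta_l\le\eta_S/(KS\eta_1)$. For a fixed $\eta_l$, as in their experiments, it covers only boundedly many stages.

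(2) The pseudo-gradient is not a gradient. Analyses of momentum with $\beta\to1$ (Gadat, Panloup, and Saadane 2018; Gitman et al. 2019) rely on an objective function. The averaged displacement is a gradient for quadratic clients (Charles and Konečný 2021), but not in general (Charles and Rush 2022).

(3) Operator theory loses too much. The pseudo-gradient of convex clients is cocoercive. Applied to the limiting heavy ball dynamics, the criterion of Attouch and Maingé (2011) gives $W_1<\frac{K+1}{2K}$ when $\eta_l=1/L$. For $K=2$ this is $3/4$, whereas the true threshold is $32/3$.

Our contributions are the following.

- For $\eta_l=1/L$, every $K\ge2$ and every $\nu$, we determine the exact convergence threshold on $W_1$. The positive half is global, and it allows non-quadratic losses, gradient noise, heterogeneous data and partial participation.
- Above the threshold, we construct smooth strongly convex clients on which FedAvg converges and multistage FedGM almost surely fails from every initial point.
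- For every $\eta_l\le1/L$, we determine the critical instant discount factor below which every $W_1$ works. For heavy ball and Nesterov momentum, we enlarge the admissible $W_1$ from order $1+(\eta_lKL)^{-1}$ to order $1+(\eta_lKL)^{-3}$, and show that this order is optimal.

Section 2 recalls the algorithm. Section 3 gives the exact threshold, and Section 4 treats smaller local learning rates. Related work and all proofs are in the Appendix.

## 2 Background: FedGM and Its Scheduler

There are $n$ clients with losses $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x,\xi)$, and $f=\frac1n\sum_if_i$. In round $t$ the server samples a fixed number of clients uniformly at random. Each starts from $x_t$ and takes $K$ SGD steps of size $\eta_l$ with fresh independent samples, ending at $x^i_{t,K}$. Let $\Delta_t$ be the average of $x_t-x^i_{t,K}$ over the sampled clients. FedGM applies quasi-hyperbolic momentum (Ma and Yarats 2019) to $\Delta_t$:

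$$d_{t+1}=(1-\beta_t)\Delta_t+\beta_td_t,\qquad x_{t+1}=x_t-\eta_t\big[(1-\nu_t)\Delta_t+\nu_td_{t+1}\big].\tag{1}$$

The choices $\nu_t=0$, $\nu_t=1$ and $\nu_t=\beta_t$ give FedAvg, FedAvgM (heavy ball) and FedNAG (Nesterov).

For $W_1>0$ and $\nu\in(0,1]$, a **$(W_1,\nu)$-schedule** is a deterministic sequence with $\beta_t\in(0,1)$, $\nu_t\in(0,1]$ and

$$\frac{\eta_t\beta_t\nu_t}{1-\beta_t}\equiv W_1,\qquad \nu_t\to\nu,\qquad \sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2<\infty.\tag{2}$$

The scheduler of Sun et al. keeps both $W_1$ and $T_s\eta_s$ constant, where $T_s$ is the length of stage $s$. It satisfies the two summation conditions when $\eta_s$ drops by a constant factor after each stage. Since (2) forces $\beta_t\to1$, both FedAvgM and FedNAG have $\nu=1$.

## 3 Multistage FedGM and Its Convergence Threshold

### 3.1 Assumptions and the FedAvg Point

**Assumption 1 (Convexity and Smoothness).** Every $f_i(\cdot,\xi)$ is convex and has an $L$-Lipschitz gradient.

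**Assumption 2 (Strong Convexity).** The global loss $f$ is $\mu$-strongly convex for some $\mu>0$.

**Assumption 3 (Finite Variance).** $\mathbb E\|\nabla f_i(0,\xi)\|^2<\infty$ for every $i$.

We impose no bound on the condition number or on the dissimilarity of the clients. Throughout, $K\ge2$ and $\eta_l\le1/L$.

The mean pseudo-gradient $\Delta(x)=\mathbb E[\Delta_t\mid x_t=x]$ is Lipschitz and strongly monotone (Appendix C). Its unique zero $x^\dagger$ is the limit of FedAvg with a decaying server learning rate. Client drift generally separates $x^\dagger$ from the minimizer of $f$ (Pathak and Wainwright 2020). Momentum does not move this equilibrium, so the question is whether FedGM reaches it.

Fix $K$, $L$ and $\eta_l$.

- The pair $(W_1,\nu)$ is **safe** if $x_t\to x^\dagger$ almost surely and in mean square, for every problem satisfying Assumptions 1–3, every participation level, every $(W_1,\nu)$-schedule and every initial point.
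- The pair is **unsafe** if there is one such problem on which, with full participation, $\mathbb P(x_t\to x^\dagger)=0$ for every $(W_1,\nu)$-schedule and every initial point.

### 3.2 Convergence Analysis

Consider the following arc in the complex plane:

$$\Gamma_K=\Big\{1-\big(1-\alpha+\alpha e^{2\pi\mathrm i/(K+1)}\big)^{K+1}:\ 0\le\alpha\le\tfrac12\Big\}.\tag{3}$$

Let $W^*(K,\nu)$ be the infimum of all $W>0$ for which some $h\in\Gamma_K$ satisfies

$$W(\operatorname{Im}h)^2>\operatorname{Re}h\cdot\Big|1+\frac{1-\nu}{\nu}Wh\Big|^2.\tag{4}$$

If there is no such $W$, set $W^*(K,\nu)=\infty$.

**Theorem 3.1.** *Let $\eta_l=1/L$, $K\ge2$ and $\nu\in(0,1]$. Then $(W_1,\nu)$ is safe if $W_1<W^*(K,\nu)$ and unsafe if $W_1>W^*(K,\nu)$.*

The safe half also covers every $\eta_l<1/L$, since $L$ may be enlarged. The counterexamples lie in $\mathbb R^5$. Their clients are $C^\infty$ and strongly convex, and have bounded local and global variance.

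**Corollary 3.2 (Threshold of FedAvgM and FedNAG).** *For $\nu=1$, the threshold is the minimum of $\operatorname{Re}h/(\operatorname{Im}h)^2$ over the non-real points of $\Gamma_K$. In particular,*

$$W^*(2,1)=\frac{32}3,\qquad W^*(3,1)=\frac94+\sqrt5 .$$

For example, starting FedAvgM at $\eta=1$ and $\beta=0.9$ gives $W_1=9$. The resulting schedule is safe with two local steps and unsafe with three.

**Remark 3.3 (Why Can Momentum Hurt?).** As the stages proceed, FedAvgM follows $W_1\ddot x+\dot x+\Delta(x)=0$. Thus $W_1$ is a mass, and lowering $\eta$ only refines the time step. A client meets different Hessians along its local path. These need not commute, so $\Delta$ can rotate around $x^\dagger$, and a heavy particle in a rotating field spirals outward. With quadratic losses the Jacobian of $\Delta$ is symmetric and every $W_1$ converges, so a quadratic analysis cannot detect the threshold.

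**Corollary 3.4 (Threshold of FedGM).** *We have $W^*(K,\nu)=\infty$ if and only if*

$$\frac{\nu}{2-\nu}\le\sin\frac{\pi}{K+1}.$$

*For each fixed $\nu\in(0,1]$, $W^*(K,\nu)\ge\frac12$, and $W^*(K,\nu)\to\frac12$ as $K\to\infty$.*

**Remark 3.5 (No Hidden Cycles).** Inequality (4) says that a Jacobian eigenvalue $h$ makes the equilibrium linearly unstable. Theorem 3.1 therefore shows that, in the worst case, global convergence is lost exactly when local stability is lost. This is false for the heavy ball method with a constant step, which can cycle at locally stable parameters (Lessard, Recht, and Packard 2016).

## 4 Momentum with Smaller Local Learning Rates

Let $\rho=\eta_lL/(2-\eta_lL)$. Define $a^*>0$ and $\nu^*\in(0,1)$ by

$$\arctan a^*+K\arctan(\rho a^*)=\pi,\qquad 1-\nu^*=\Big(\sqrt{1+a^{*2}}-a^*\Big)^2.\tag{5}$$

**Theorem 4.1.** *Let $0<\eta_l\le1/L$ and $K\ge2$. If $\nu<\nu^*$, then $(W_1,\nu)$ is safe for every $W_1$. If $\nu>\nu^*$, then it is unsafe for all sufficiently large $W_1$.*

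**Theorem 4.2.** *In the same setting, put $\epsilon=\eta_lKL$. For every $\nu$, the pair $(W_1,\nu)$ is safe if $W_1\le\max\{\frac12,\,2\epsilon^{-3}\}$. The pair $(W_1,1)$ is unsafe if $W_1>16(1-e^{-\epsilon/3})^{-3}$.*

Both bounds have order $1+\epsilon^{-3}$. The cocoercivity criterion allows at most $\frac12+\epsilon^{-1}$.

**Remark 4.3 (Why Does the Instant Discount Help?).** Equation (5) gives $K\rho a^*>\pi/2$, so $1-\nu^*\le(2a^*)^{-2}<(\epsilon/\pi)^2$. Giving the current pseudo-gradient a weight of $(\epsilon/\pi)^2$ therefore removes every restriction on $W_1$. When $\eta_l\le1/(8KL)$, any $\nu\le0.998$ is enough. FedAvgM and FedNAG never have this property, however small $\eta_l$ is. This is a provable advantage of general momentum over its two classical special cases.

## 5 Conclusion

With a fixed local learning rate, the invariant $W_1$ decides whether multistage FedGM converges on convex federated problems. We computed its critical value for $\eta_l=1/L$, and the critical instant discount factor for every $\eta_l\le1/L$. These results concern convergence and do not give a rate. We leave open the boundary cases, the exact finite threshold for $\eta_l<1/L$, and asynchronous clients.

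# Appendix

## A Organization of Appendix

Section B discusses related work. Section C reduces the algorithm to a differential equation. Sections D and E give general criteria for safety and unsafety. Section F proves the results of Section 3, and Section G those of Section 4.

We write

$$W=W_1,\quad\theta=1-\nu,\quad\gamma=\frac\nu W,\quad\delta=\eta_lL,\quad N=K+1,\quad a_\nu=\frac{\nu}{2\sqrt\theta}\in(0,\infty].$$

The letters $C$ and $c$ denote positive constants that may change from line to line.

## B Related Work

### B.1 Server Momentum and Its Scheduling

The invariants $W_1$ and $T_s\eta_s$ come from the analysis of centralized multistage momentum (Liu, Gao, and Yin 2020). Sun et al. (2024) use them to prove rates for nonconvex federated problems with small $\eta_l$. Our counterexamples lie outside that regime and do not contradict their theorems. Khaled et al. (2025) give rates for outer momentum in Local SGD, and Sharma et al. (2026) study the stability of outer Nesterov momentum. For constant hyperparameters and true gradients, cycles and convergence thresholds are studied by Goujaud, Taylor, and Dieuleveut (2023) and by Pasechnyuk-Vilensky and Takáč (2026).

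### B.2 Inertial Dynamics Without a Potential

The closest earlier result is that of Attouch and Maingé (2011). In our notation, it says that solutions of $W\ddot x+\dot x+\Delta(x)=0$ converge if $\Delta$ is $m$-cocoercive and $W<m$. The composition rule for averaged maps (Combettes and Yamada 2015) gives $m=\frac12+\frac1{2K\rho}$. This argument does not use the fact that each individual local step is a gradient step, and our improvement comes from using it.

### B.3 Tools

We use the multipliers of Zames and Falb (1968) and the homotopy argument of Megretski and Rantzer (1997). The holomorphic subclass in Lemma D.1 corresponds to the Rogers functions of probability theory (Kwaśnicki 2019). Section G adapts the off-axis circle criterion of Cho and Narendra (1968).

Up to the map $h\mapsto1-h$, the arc (3) is half the boundary of the set of Bargmann invariants of order $K+1$ (Fernandes et al. 2024; Pratapsi et al. 2025; Xu 2025). The extremal vectors and the polygon geometry in Section F come from that literature. The new step is to find multipliers, depending on both the frequency and the local step, that carry this linear picture over to all convex losses without loss.

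Section C is the usual ODE method (Benaïm 1999). The end of Section E is a simple instance of the principle of Pemantle (1990).

## C Reduction to a Differential Equation

Since $\delta\le1$, each local step is nonexpansive. Run the local steps from two points $x,x'$ with the same uniformly chosen client and the same samples. By cocoercivity of gradients, the expected squared distance after the first step is at most

$$\|x-x'\|^2-\eta_l(2-\delta)\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\le(1-\eta_l\mu)\|x-x'\|^2.$$

Hence $x\mapsto x-\Delta(x)$ is a contraction. It follows that $\Delta$ is $2$-Lipschitz and strongly monotone, and has a unique zero. We translate so that $x^\dagger=0$. Nonexpansiveness and Assumption 3 also give $\mathbb E[\|\Delta_t\|^2\mid x_t]\le C(1+\|x_t\|^2)$.

Put $\bar\nu_t=\nu_t\beta_t$. By (2), $1-\beta_t=\eta_t\bar\nu_t/W$ and $\bar\nu_t\to\nu$. Thus (1) becomes

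$$x_{t+1}=x_t-\eta_t\big[(1-\bar\nu_t)\Delta_t+\bar\nu_td_t\big],\qquad d_{t+1}=d_t+\eta_t\frac{\bar\nu_t}W(\Delta_t-d_t).$$

This is a noisy Euler scheme for the following system in $\zeta=(x,d)$:

$$\dot x=-\theta\Delta(x)-\nu d,\qquad\dot d=\gamma(\Delta(x)-d).\tag{6}$$

**Lemma C.1.** *If all solutions of (6) satisfy $\|\zeta(u)\|\le Ce^{-cu}\|\zeta(0)\|$, then $x_t\to0$ almost surely and in mean square.*

*Proof.* Let $F$ be the vector field in (6). Then $\zeta_{t+1}=\zeta_t+\eta_t(F(\zeta_t)+r_t+\varepsilon_t)$. Here $\|r_t\|\le C|\bar\nu_t-\nu|\,\|\zeta_t\|$, and $\varepsilon_t$ is a martingale difference with conditional variance at most $C(1+\|\zeta_t\|^2)$.

Choose $U$ with $Ce^{-cU}\le\frac14$. Split the late rounds into blocks $[t_j,t_{j+1})$ on which $\sum\eta_t\in[U,U+1]$. Let $\mathcal E_j$ be the largest norm of a partial sum of $\eta_t\varepsilon_t$ in block $j$. By the discrete Grönwall inequality, the iterates in this block are within $o(1)\|\zeta_{t_j}\|+C\mathcal E_j$ of the solution of (6) started at $\zeta_{t_j}$. So, for large $j$,

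$$\max_{t_j\le t\le t_{j+1}}\|\zeta_t\|\le C(\|\zeta_{t_j}\|+\mathcal E_j),\qquad\|\zeta_{t_{j+1}}\|\le\tfrac12\|\zeta_{t_j}\|+C\mathcal E_j.$$

Let $S_j$ be the sum of $\eta_t^2$ over the block. For large $j$, Doob's inequality and the first bound give $\mathbb E\mathcal E_j^2\le CS_j(1+\mathbb E\|\zeta_{t_j}\|^2)$. The second bound then shows that $\mathbb E\|\zeta_{t_j}\|^2$ is bounded. Hence $\sum_j\mathbb E\mathcal E_j^2<\infty$. Therefore $\mathcal E_j\to0$ almost surely and in mean square, and so does $\zeta_t$. ∎

## D A Criterion for Safety

Fix a client and its $K$ samples. Let $y_k$ be the difference between the $k$-th local iterates started at $x$ and at $0$, and put $g_k=y_{k-1}-y_k$. Then $y_0=x$, each $y_k$ is a $1$-Lipschitz function of $x$, and $\Delta(x)=\mathbb E[y_0-y_K]$.

Moreover $g_k=\nabla F_k(y_{k-1})$, where $F_k$ is convex and $\delta$-smooth with $F_k(0)=0$ and $\nabla F_k(0)=0$. Indeed, $F_k$ is $\eta_l$ times the $k$-th sample loss, recentered at the local iterate started from $0$, with its affine part removed.

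We write $\hat x(\omega)=\int x(u)e^{-\mathrm i\omega u}du$. Call a function $M$ **admissible** if it is bounded and holomorphic on $\operatorname{Re}\omega>0$ and has nonnegative real part there.

**Lemma D.1.** *Let $x(u)$ be a Lipschitz curve with compact support, and put $b_k=y_{k-1}-g_k/\delta$. For every admissible $M$,*

$$\operatorname{Re}\int_0^\infty\omega M(\omega)\,\hat g_k^*\hat b_k\,d\omega\ge0.$$

*Proof.* Drop the index $k$. For two points $y,y'$ with gradients $g,g'$, smoothness and convexity give

$$F(y')\ge F(y)+\langle g,y'-y\rangle+\tfrac1{2\delta}\|g-g'\|^2.$$

With $V=F-\frac1{2\delta}\|\nabla F\|^2$, this reads $\langle g,b-b'\rangle\ge V(y)-V(y')$. Apply it at times $u$ and $u-r$, and integrate over $u$. With $S=\hat g^*\hat b$, Plancherel's theorem gives

$$J(r):=\operatorname{Re}\int_0^\infty(1-e^{-\mathrm i\omega r})S\,d\omega\ge0\qquad(r\in\mathbb R).$$

The curves are Lipschitz with compact support, so $(1+\omega^2)S$ is integrable. Since $J$ has a minimum at $0$, we get $\operatorname{Re}\int_0^\infty\mathrm i\omega S\,d\omega=J'(0)=0$. Also, for real $s\ne0$,

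$$\operatorname{Re}\int_0^\infty\frac{\omega}{\omega-\mathrm is}S\,d\omega=\int_0^\infty J(r/s)e^{-r}dr\ge0.$$

The Poisson representation of the bounded harmonic function $\operatorname{Re}M$ gives a real $M_0$ and a bounded $w\ge0$ such that

$$M(\omega)=\mathrm iM_0+\int_{\mathbb R}\Big(\frac1{\omega-\mathrm is}-\frac{\mathrm is}{1+s^2}\Big)w(s)\,ds.$$

For $\omega>0$, the absolute value of the bracket has integral at most $\pi+2|\ln\omega|$. Fubini's theorem therefore applies, and the two preceding facts prove the claim. ∎

For $\omega>0$, put $v=\omega/\gamma$ and

$$h_\omega=-\frac{\mathrm i\omega(\gamma+\mathrm i\omega)}{\gamma+\mathrm i\theta\omega}=\gamma\big(p(v)-\mathrm iq(v)\big),\qquad p=\frac{\nu v^2}{1+\theta^2v^2},\quad q=\frac{v(1+\theta v^2)}{1+\theta^2v^2}.\tag{7}$$

**Lemma D.2.** *Suppose there are admissible $M_1,\dots,M_K$, a bounded measurable $\Lambda$ and $c>0$ with the following property. For all $\omega>0$ and all $y_0,\dots,y_K\in\mathbb C$, with $g_k=y_{k-1}-y_k$,*

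$$\sum_{k=1}^K\operatorname{Re}\Big[M_k(\omega)\,\bar g_k\Big(y_{k-1}-\frac{g_k}\delta\Big)\Big]\le\operatorname{Re}\Big[\Lambda(\omega)\,\overline{(y_0-y_K-h_\omega y_0)}\,y_0\Big]-c\,\omega|y_0|^2.\tag{8}$$

*Then $(W,\nu)$ is safe.*

*Proof.* Take a solution of (6) on $[0,T]$, and put $B=\|\zeta(0)\|+\|\zeta(T)\|$. On $[0,T]$ it solves the linear system

$$\dot x=-\theta G-\nu d,\qquad\dot d=\gamma(G-d)$$

with input $G=\Delta(x)$. In each coordinate, the controllability matrix of this system has determinant $\gamma^2\neq0$. So inputs of size $O(B)$ steer $0$ to $\zeta(0)$ during $[-1,0]$, and $\zeta(T)$ to $0$ during $[T,T+1]$. Extend everything by zero outside $[-1,T+1]$.

Now $x$ is Lipschitz with compact support, and $\hat G=h_\omega\hat x$. The error $e=\Delta(x)-G$ is supported on the two added intervals, so $\|e\|_{L^2}\le CB$.

**Bounding $\|\dot x\|_{L^2}$.** Apply (8) to each coordinate of $\hat y_0(\omega),\dots,\hat y_K(\omega)$. Multiply by $\omega$, integrate, and average over clients and samples. By Lemma D.1,

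$$c\int_0^\infty\omega^2\|\hat x\|^2d\omega\le C\int_0^\infty\omega\|\hat x\|\,\|\hat e\|\,d\omega.$$

The Cauchy–Schwarz inequality gives $\|\dot x\|_{L^2}\le CB$.

**Bounding $\|\zeta\|_{L^2}$.** Since $\hat d=-\mathrm i\omega\gamma\hat x/(\gamma+\mathrm i\theta\omega)$, we have $\|d\|_{L^2}\le\|\dot x\|_{L^2}$. Strong monotonicity and $\operatorname{Re}h_\omega\le W\omega^2$ give

$$c\|x\|_{L^2}^2\le\int\langle G+e,x\rangle\,du\le W\|\dot x\|_{L^2}^2+\|e\|_{L^2}\|x\|_{L^2}.$$

Therefore

$$\int_0^T\|\zeta\|^2du\le C\big(\|\zeta(0)\|^2+\|\zeta(T)\|^2\big),\tag{9}$$

with $C$ independent of $T$ and of the solution.

**Removing the terminal term.** For $\lambda\in[0,1]$, replace $\Delta$ by

$$\Delta^\lambda(x)=\lambda\Delta(x)+(1-\lambda)\big(1-(1-\delta/2)^K\big)x.$$

This is the mean pseudo-gradient of a mixture of the given clients and a client with $F_k(y)=\frac\delta4\|y\|^2$. Its Lipschitz and strong monotonicity constants are uniform in $\lambda$. So (9) holds with one constant for all $\lambda$.

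Call $\lambda$ *good* if all solutions tend to zero. The value $0$ is good, because the system is then linear and its characteristic polynomial is a quadratic with positive coefficients.

Suppose $\lambda$ is good. Letting $T\to\infty$ in (9) shows that $I(u)=\int_u^\infty\|\zeta\|^2$ satisfies $I\le C\|\zeta\|^2=-CI'$. The field is Lipschitz, so also $I\ge c\|\zeta\|^2$. Hence $\|\zeta(u)\|\le Ce^{-cu}\|\zeta(0)\|$, with constants independent of the good $\lambda$.

Fix $U$ with $Ce^{-cU}\le\frac14$. We have $\|\Delta^\lambda(x)-\Delta^{\lambda'}(x)\|\le3|\lambda-\lambda'|\,\|x\|$. By Grönwall's inequality, $\|\zeta(U)\|\le\frac12\|\zeta(0)\|$ for every $\lambda'$ within a fixed distance of a good $\lambda$. Every such $\lambda'$ is good. After finitely many steps we reach $\lambda=1$, and Lemma C.1 applies. ∎

## E A Criterion for Unsafety

If $\Delta$ acts as multiplication by $h\in\mathbb C$, then (6) has characteristic polynomial $\lambda^2+(\gamma+\theta h)\lambda+\gamma h$. Expressing both sides through its roots $\lambda_1,\lambda_2$ verifies the Routh–Hurwitz identity

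$$\operatorname{Re}\lambda_1\operatorname{Re}\lambda_2\,|\lambda_1+\bar\lambda_2|^2=\gamma^3\Big(\operatorname{Re}h\,\Big|1+\frac\theta\nu Wh\Big|^2-W(\operatorname{Im}h)^2\Big).\tag{10}$$

So (4) means that one root lies in each open half-plane. At $h=h_\omega$ the polynomial has the root $\mathrm i\omega$, so the two sides of (4) are equal there.

Let $\Omega$ be the convex hull of the numbers

$$1-e_1^*(I-H_K)\cdots(I-H_1)e_1,$$

where $e_1=(1,0)$ and the $H_k$ are Hermitian $2\times2$ matrices with $0\preceq H_k\preceq\delta I$. By unitary invariance, any unit vector may replace $e_1$.

**Lemma E.1.** *If some $h\in\Omega$ satisfies (4) at $W'$, then $(W,\nu)$ is unsafe for every $W\ge W'$.*

*Proof.* After multiplication by $W$, inequality (4) depends on $W$ and $h$ only through $Wh$. Since $\Omega$ is convex and contains $0$, we may replace $h$ by $(W'/W)h$ and assume $W'=W$. The inequality is strict. So we may also assume that $h$ is an equally weighted average over finitely many tuples with $0\prec H_k\prec\delta I$. Rescale the losses so that $\eta_l=1$ and $L=\delta$.

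**The clients.** Write $x=(z,y)\in\mathbb R\times\mathbb C^2\cong\mathbb R^5$. Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\chi(r)=\chi_0(\varepsilon\ln r)$, so that $r|\chi'|+r^2|\chi''|=O(\varepsilon)$. Let $z_k=R(1-(1-\delta/2)^k)$. To each tuple associate the loss

$$\phi(z,y)=\frac\delta4\big[(z-R)^2+\|y\|^2\big]+\frac12\sum_{k=1}^K\chi\big(\|(z-z_{k-1},y)\|\big)\;y^*\Big(H_k-\frac\delta2I\Big)y.$$

Choose $\varepsilon$ small, and then $R$ so large that the $K$ summands have disjoint supports. At each point, the Hessian is within $O(\varepsilon)$ of a convex combination of $\frac\delta2I$ and some $\operatorname{diag}(\frac\delta2,H_k)$. Hence $\phi$ is strongly convex and $\delta$-smooth.

Each tuple contributes two clients, $\phi(z,y_1,y_2)$ and $\phi(-z,y_1,-y_2)$. The difference of any two client gradients is bounded. Sample losses add $\langle\xi,x\rangle$, where $\xi$ is uniform on the ball of radius $1/(2K)$. Assumptions 1–3 hold.

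**The dynamics near zero.** On the unit ball around $(z_{k-1},0)$, a gradient step on $\phi$ is affine and nonexpansive. It maps the center to $(z_k,0)$ and acts on $y$ by $I-H_k$. If $\|x_t\|\le\frac12$, the noisy local iterates therefore stay in these successive balls.

Averaging a client with its mirror image cancels the offsets and the off-diagonal entries. So $x^\dagger=0$, and the $y_1$-component of $\Delta_t$ is $hy_1+\varepsilon_t$. Here $\varepsilon_t$ is a fixed linear function of the samples of round $t$. The $\varepsilon_t$ are independent, and each has a density because the last local samples enter with a nonzero scalar coefficient.

Let $\zeta_t\in\mathbb C^2$ collect the $y_1$-components of $x_t$ and $d_t$. As long as $\|x_t\|\le\frac12$,

$$\zeta_{t+1}=(I+\eta_tA_t)\zeta_t+\eta_t\varepsilon_tb_t,\qquad A_t\to A=\begin{pmatrix}-\theta h&-\nu\\ \gamma h&-\gamma\end{pmatrix},\quad b_t\to b=\begin{pmatrix}-\theta\\ \gamma\end{pmatrix}.\tag{11}$$

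**Nonconvergence.** By (10), $A$ has one unstable and one stable eigenvalue. Let $\zeta^+,\zeta^-$ be the corresponding coordinates. Since $\det[b,Ab]=\gamma^2\ne0$, we have $b^+\ne0$. Choose $C_0$ with $|b^-|<C_0|b^+|$.

For large $t$, the cone $|\zeta^-|\le C_0|\zeta^+|$ contains $b_t$. On this cone, $I+\eta_tA_t$ multiplies $|\zeta^+|$ by at least $1+c\eta_t$, and it increases $|\zeta^-|$ by at most $o(\eta_t)|\zeta^+|$. The cone is therefore preserved.

Fix a large $t_0$, and run (11) forever from the actual state at round $t_0$. Consider two runs that differ only in $\varepsilon_{t_0}$. Their difference starts as a nonzero multiple of $b_{t_0}$, so it does not tend to zero. Its $x$-component cannot tend to zero either. Otherwise its $d$-component would too, because $d_{t+1}=\beta_td_t+(1-\beta_t)hx_t$ and $\sum_t(1-\beta_t)=\infty$.

Thus, given the past and the later noise, at most one value of $\varepsilon_{t_0}$ makes the $x$-component of this run tend to zero. That value has probability zero. If the actual iterates tend to zero, they follow (11) from some $t_0$ on. A union over $t_0$ gives $\mathbb P(x_t\to0)=0$. ∎

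## F Proof of Theorem 3.1, Corollary 3.2, and Corollary 3.4

In this section $\delta=1$.

**Unsafety above the threshold.** Let $u_k=(\sqrt{1-\alpha},\sqrt\alpha\,e^{-2\pi\mathrm ik/N})$ and $H_k=I-u_ku_k^*$. Since $u_N=u_0$,

$$u_0^*(I-H_K)\cdots(I-H_1)u_0=\prod_{k=1}^Nu_k^*u_{k-1}=\big(1-\alpha+\alpha e^{2\pi\mathrm i/N}\big)^N.$$

So $\Gamma_K\subset\Omega$, and Lemma E.1 applies to every $W>W^*$. It remains to verify (8) for $W<W^*$.

**Bounding the local steps.** Put $\tau_1=\tan(\pi/N)$. For $\tau\ge\tau_1$, define

$$\varphi=\arctan\tau,\quad\psi=\frac{\pi-\varphi}K,\quad r=\frac{\cos(\pi/N)}{\cos\psi},\quad s=r^K\cos\frac\pi N,\quad\sigma(\tau)=\frac s{\cos\varphi}-1,$$

and set

$$M_k=e^{\mathrm i\psi}r^{N-2k}.$$

Substitute $z_k=e^{\mathrm ik\psi}r^{-k}y_k$. The left side of (8) becomes

$$r^K\Big[\sum_{k=1}^K\operatorname{Re}(\bar z_{k-1}z_k)-\cos\frac\pi N\sum_{k=1}^K|z_k|^2\Big].$$

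The unitary map $(z_0,\dots,z_K)\mapsto(z_1,\dots,z_K,-z_0)$ has $N$-th power $-I$. Its eigenvalues thus have real part at most $\cos(\pi/N)$, which gives

$$\sum_{k=1}^K\operatorname{Re}(\bar z_{k-1}z_k)-\operatorname{Re}(\bar z_Kz_0)\le\cos\frac\pi N\sum_{k=0}^K|z_k|^2.$$

Since $e^{-\mathrm iK\psi}=-e^{\mathrm i\varphi}$, the left side of (8) is at most $s|y_0|^2-\operatorname{Re}[e^{\mathrm i\varphi}\bar y_Ky_0]$. By (7), this equals

$$\operatorname{Re}\Big[e^{\mathrm i\varphi}\,\overline{(y_0-y_K-h_\omega y_0)}\,y_0\Big]-\cos\varphi\,\big[\gamma(\tau q-p)-\sigma(\tau)\big]\,|y_0|^2.$$

We take $\Lambda=e^{\mathrm i\varphi}$ and let $\tau=\tau_1+\kappa v$, for a constant $\kappa>0$ to be chosen. Then $\cos\varphi\ge c/(1+v)$. So Lemma D.2 applies provided that the $M_k$ are admissible and

$$\gamma\big(\tau q(v)-p(v)\big)-\sigma(\tau)\ge c\,v(1+v)\qquad(v>0).\tag{12}$$

**Admissibility of the multipliers.** If $\operatorname{Re}\omega>0$, then $\operatorname{Re}\tau>\tau_1$. The principal branch $\varphi=\varphi_1+\mathrm i\varphi_2$ is holomorphic there, with $0<\varphi_1<\pi/2$, and

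$$\tau_1<\operatorname{Re}\tan\varphi=\frac{\sin2\varphi_1}{\cos2\varphi_1+\cosh2\varphi_2}\le\min\Big\{\tan\varphi_1,\frac1{|\sinh2\varphi_2|}\Big\}.$$

Thus $\varphi_1>\pi/N$ and $|\varphi_2|\le N/(2\pi)$. Writing $\psi=\psi_1+\mathrm i\psi_2$, we obtain $0<\psi_1<\pi/N$ and $|\psi_2|\le N/(2\pi K)<\frac14$. Hence the $M_k$ are bounded and holomorphic. Using $\tan x\le2x$ on $[0,\pi/3]$,

$$|\arg\cos\psi|=\arctan(\tan\psi_1\tanh|\psi_2|)\le\frac14\tan\frac\pi N\le\frac\pi{2N}.$$

Since $|N-2k|\le N-2$, it follows that

$$|\arg M_k|\le\frac\pi N+(N-2)\frac\pi{2N}=\frac\pi2.$$

So the $M_k$ are admissible for every $\kappa>0$.

**The shape of $\sigma$.** From $ds/d\varphi=-s\tan\psi$ we compute

$$\sigma'(\tau)=r^N\sin(\pi-N\psi),\qquad\sigma''(\tau)=\frac NK\cdot\frac{s\cos^3\varphi}{\cos^2\psi}.$$

At $\tau_1$ we have $\varphi=\psi=\pi/N$, so $\sigma(\tau_1)=\sigma'(\tau_1)=0$. As $\tau$ increases, $\varphi$ increases while $\psi$ and $s$ decrease. Hence $\sigma''$ is positive and strictly decreasing.

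The point $re^{\mathrm i(\pi/N-\psi)}$ lies on the first half of the chord from $1$ to $e^{2\pi\mathrm i/N}$. Its $N$-th power $w$ satisfies $\operatorname{Im}w=\sigma'$ and $\operatorname{Re}(e^{-\mathrm i\varphi}w)=s$. Therefore

$$h(\tau):=1-w=(\tau\sigma'-\sigma)-\mathrm i\sigma'\in\Gamma_K.\tag{13}$$

We also record that $q\ge v$ and $q'\ge1$. The ratio $\ell(v)=p/q=\nu v/(1+\theta v^2)$ increases strictly on $(0,\theta^{-1/2})$, from $0$ to its supremum $a_\nu$.

**The case $a_\nu\le\tau_1$.** We have $\sigma(\tau)\le\frac12\sigma''(\tau_1)\kappa^2v^2$. For small $\kappa$, the left side of (12) is therefore at least

$$\gamma(\tau_1q-p)+\tfrac12\gamma\kappa v^2.$$

The first term is nonnegative and is asymptotic to $\gamma\tau_1v$ as $v\to0$. This proves (12) for every $W$. Every $W$ is safe, and so $W^*=\infty$.

**The case $a_\nu>\tau_1$: the point of contact.** We first find a scale $\gamma_0$ at which the curve (7) is tangent to $\Gamma_K$.

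By convexity, $\tau-\sigma/\sigma'$ lies in $[\tau_1,\tau)$ for $\tau>\tau_1$. It stays bounded as $\tau\to\infty$, because $\operatorname{Re}h(\tau)\le2$ and $\sigma'$ increases. Until it first reaches $a_\nu$, define $v_\tau$ on the increasing branch of $\ell$ by $\ell(v_\tau)=\tau-\sigma/\sigma'$. Consider the continuous function

$$E(\tau)=\tau q'(v_\tau)-p'(v_\tau)=\big(\tau-\ell(v_\tau)\big)q'(v_\tau)-\ell'(v_\tau)q(v_\tau).$$

It is negative near $\tau_1$. If $\ell(v_\tau)$ reaches $a_\nu$, then $\ell'(v_\tau)=0$ there and $E>0$. Otherwise $v_\tau$ stays bounded and $E\to\infty$. In both cases $E$ has a zero $\tau_0>\tau_1$, with $v_0:=v_{\tau_0}<\theta^{-1/2}$.

Put $\gamma_0=\sigma'(\tau_0)/q(v_0)$ and $W_0=\nu/\gamma_0$. Then

$$\gamma_0\big(p(v_0)-\mathrm iq(v_0)\big)=h(\tau_0),\qquad\tau_0q'(v_0)=p'(v_0).\tag{14}$$

At $h=h(\tau_0)$, view the left side minus the right side of (4) as a function of $W$. By (10) and (14), it vanishes at $W_0$.

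- If $\theta=0$, this function is affine and increasing.
- If $\theta>0$, it is a concave quadratic. The equation $\ell(v)=\ell(v_0)$ has the second solution $1/(\theta v_0)>v_0$. This gives a second zero, which exceeds $W_0$ because $q$ increases.

In both cases (4) holds just above $W_0$. Hence $W^*\le W_0<\infty$.

**The case $a_\nu>\tau_1$: bounding all frequencies.** The function

$$\frac{\sigma(\tau)}{\tau-\tau_1}=\int_0^1\sigma'\big(\tau_1+x(\tau-\tau_1)\big)dx$$

is strictly increasing and strictly concave, and it vanishes at $\tau_1$. Its tangent at $\tau_0$ is thus $A+B(\tau-\tau_1)$ with $A,B>0$. Consequently

$$\bar\sigma(\tau):=A(\tau-\tau_1)+B(\tau-\tau_1)^2\ge\sigma(\tau),$$

and the two sides agree to first order at $\tau_0$.

Choose $\kappa=(\tau_0-\tau_1)/v_0$. With $\tau=\tau_1+\kappa v$, put

$$D(v)=\gamma_0(\tau q-p)-\bar\sigma(\tau).$$

By (13) and (14), $D(v_0)=D'(v_0)=0$. We claim that $D\ge0$.

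If $\theta=0$, then $D(v)/v$ is affine and has a double zero, so $D\equiv0$.

If $\theta>0$, then (7) gives

$$\frac{\tau q-p}v=\frac\tau\theta-\frac\nu\theta\,Z(\theta v),\qquad Z(y)=\frac{\tau_1+(1+\kappa/\theta)y}{1+y^2}.$$

So $D(v)/v$ is a positive multiple of an affine function minus $Z(\theta v)$. The double zero identifies the affine function as the tangent to $Z$ at $y_0=\theta v_0<\sqrt\theta$. Now

$$Z'(y)=\frac{(1+\kappa/\theta)(1-y^2)-2\tau_1y}{(1+y^2)^2}.$$

On $y\ge0$, this derivative decreases while it is positive, and it is nonpositive afterwards. It is positive at $y_0$, because

$$2\tau_1y_0<2a_\nu\sqrt\theta=1-\theta<1-y_0^2.$$

Thus $Z'\ge Z'(y_0)$ before $y_0$ and $Z'\le Z'(y_0)$ after it. The tangent lies above $Z$, which proves the claim.

Finally, let $W<W^*\le W_0$, so that $\gamma>\gamma_0$. The left side of (12) is at least

$$\Big(\frac\gamma{\gamma_0}-1\Big)\bar\sigma(\tau)=\Big(\frac\gamma{\gamma_0}-1\Big)\big(A\kappa v+B\kappa^2v^2\big).$$

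This proves (12) and Theorem 3.1. ∎

**Proof of Corollary 3.2.** Set $\nu=1$ in (4), and write $y=\alpha(1-\alpha)\in(0,\frac14)$.

For $K=2$, expanding (3) gives $\operatorname{Re}h=\frac92y$ and $(\operatorname{Im}h)^2=\frac{27}4y^2(1-4y)$. Their ratio has minimum $32/3$, attained at $y=\frac18$.

For $K=3$, it gives $\operatorname{Re}h=4y(1+y)$ and $(\operatorname{Im}h)^2=16y^2(1-4y)$. Their ratio has minimum $\frac94+\sqrt5$, attained at $y=\frac{\sqrt5}2-1$. ∎

**Proof of Corollary 3.4.** We showed that $W^*=\infty$ exactly when $a_\nu\le\tan(\pi/N)$. The first claim follows from $\sin\arctan a_\nu=\nu/(2-\nu)$.

On $\Gamma_K$ we have $|1-h|\le1$, so $(\operatorname{Im}h)^2\le2\operatorname{Re}h$. Hence (4) forces $W>\frac12$. Conversely, for $W>\frac12$, inequality (4) holds at $h=1-e^{\mathrm i\Theta}$ for small $\Theta>0$. This point is the limit, as $K\to\infty$, of the points of $\Gamma_K$ with $\alpha=\Theta/(2\pi)$. ∎

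## G Proof of Theorem 4.1 and Theorem 4.2

For $g\in\mathbb C^K$ and $a\ge0$, define

$$b_k=\frac{g_k}\delta+\sum_{j<k}g_j,\qquad S(g)=\sum_k\bar g_kb_k,\qquad Q_a(g)=\operatorname{Re}[(1+\mathrm ia)S(g)].$$

For $0<a\le a^*$, put $\chi=\arctan(\rho a)$ and $m(a)=\frac12(1+a\cot K\chi)$. By (5), $m(a)>0$ for $a<a^*$, and $m(a^*)=0$.

**Lemma G.1.** *The form $Q_0$ is positive definite, and $Q_{a^*}(g)=0$ for some $g\ne0$. For $0<a<a^*$,*

$$Q_a(g)\ge m(a)\Big|\sum_kg_k\Big|^2.$$

*Proof.* First, $Q_0(g)=\frac12|\sum_kg_k|^2+\frac1{2\rho}\sum_k|g_k|^2$ is positive definite.

The matrix $P$ of $Q_a$ has entries $1/\delta$ on the diagonal, $(1+\mathrm ia)/2$ below it and $(1-\mathrm ia)/2$ above it. Thus

$$(Pg)_{k+1}-(Pg)_k=\frac{(1+\mathrm i\rho a)g_{k+1}-(1-\mathrm i\rho a)g_k}{2\rho}.$$

So $Pg$ is a constant vector exactly when $g$ is a multiple of the vector $e$ with entries $e^{\mathrm i(K+1-2k)\chi}$. These entries sum to $\Sigma=\sin K\chi/\sin\chi>0$. Computing the first coordinate gives $Pe=m(a)\Sigma\mathbf 1$.

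In particular, $Q_{a^*}(e)=0$. For $a<a^*$ the matrix $P$ is nonsingular, so by continuity from $a=0$ it is positive definite. The stated bound is then the Cauchy–Schwarz inequality $|g^*Pe|^2\le(g^*Pg)(e^*Pe)$. ∎

**Lemma G.2.** *The pair $(W,\nu)$ is safe if, for some $a\in(0,a^*)$,*

$$m(a)\gamma v(1+v^2)+a(1+\theta v^2)>\nu v\qquad\text{for all }v\ge0.\tag{15}$$

*Proof.* Take $M_k=1+\mathrm ia$, and write $m=m(a)$ and $G=y_0-y_K$. The left side of (8) is $\operatorname{Re}[(1+\mathrm ia)\bar Gy_0]-Q_a(g)$. Set

$$h'=h_\omega\min\Big\{1,\frac2{m|h_\omega|}\Big\},\qquad\Lambda=1+\mathrm ia-2mh'.$$

Then $\Lambda$ is bounded. Use Lemma G.1 and $|G|^2\ge2\operatorname{Re}[h'\bar Gy_0]-|h'|^2|y_0|^2$. This gives (8) with $c\,\omega$ replaced by

$$\gamma(aq-p)+\min\{m|h_\omega|^2,\,2|h_\omega|\}.$$

If $m|h_\omega|\ge2$, this quantity is at least $|h_\omega|\ge\omega$. Otherwise $\omega<2/m$, and it equals $\omega/(1+\theta^2v^2)$ times the difference of the two sides of (15). By compactness it is at least $c\,\omega$. Lemma D.2 applies. ∎

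**Proof of Theorem 4.1.** The quantity $a_\nu$ increases with $\nu$, and $a_{\nu^*}=a^*$. If $\nu<\nu^*$, take $a=a_\nu$. Then $a(1+\theta v^2)\ge\nu v$, so (15) holds for every $W$.

Suppose $\nu>\nu^*$. Take $g\ne0$ with $Q_{a^*}(g)=0$, so that $\operatorname{Re}S(g)=a^*\operatorname{Im}S(g)>0$. For small $\varepsilon>0$, put

$$u_k=(\varepsilon\bar b_k,1),\qquad H_k=\delta\,u_ku_k^*/\|u_k\|^2.$$

Start from $y_0=e_1$ and let $y_k=(I-H_k)y_{k-1}$. By induction, $u_k^*y_{k-1}=\varepsilon g_k/\delta+O(\varepsilon^3)$. Summing the first coordinates of $H_ky_{k-1}$ gives a point

$$h=\varepsilon^2\,\overline{S(g)}+O(\varepsilon^4)\in\Omega.$$

For small $\varepsilon$ it satisfies $0<\operatorname{Re}h<a_\nu|\operatorname{Im}h|$, that is, $0<\operatorname{Re}h<\frac\nu{2-\nu}|h|$.

Divide (4) by $W$. The infimum of the right side over $W>0$ is $\frac{2\theta}\nu\operatorname{Re}h\,(|h|+\operatorname{Re}h)$. By the last inequality, this is less than $|h|^2-(\operatorname{Re}h)^2=(\operatorname{Im}h)^2$. So (4) holds for some $W$, and Lemma E.1 applies. ∎

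**Proof of Theorem 4.2.** Take $a=1/\epsilon$. Since $\rho\le\delta$, we have $K\chi\le1$. Hence $a<a^*$ and $m=m(a)\ge\frac12(1+a\cot1)$. Condition (15) follows from

$$\frac mWv(1+v^2)+a>v.$$

This holds if $W\le m$. It also holds if $W\le\frac{27}4ma^2$, because $\frac{4v^3}{27a^2}+a\ge v$ by the AM–GM inequality. Since $\frac{27}8\cot1>2$, the safe bound follows.

For the unsafe bound, let $k=\lfloor K/2\rfloor\ge K/3$. Let $P_1$ and $P_2$ be the orthogonal projections onto $(1,1)$ and $(1,\mathrm i)$. Use $k$ copies of $\delta P_1$, then $k$ copies of $\delta P_2$, and one zero matrix if $K$ is odd. With $b=1-(1-\delta)^k\ge1-e^{-\epsilon/3}$, this gives

$$h=1-e_1^*(I-bP_2)(I-bP_1)e_1=b-\frac{b^2(1-\mathrm i)}4\in\Omega.$$

Then $\operatorname{Re}h/(\operatorname{Im}h)^2\le16/b^3$, and Lemma E.1 with $\nu=1$ completes the proof. ∎
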